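# Submodular function minimization without the function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let each element $v$ of an $n$-element set $V$ have a nonincreasing set function $m_v$, given by an oracle. The $m_v$ need not be the marginal values of any one function. We find, in strongly polynomial time, a probability distribution on total orders of $V$ such that each order in its support sorts the elements by expected marginal value. For a submodular function this gives a minimizer and the minimum-norm base. For a supermodular game with two actions per player it gives the strictly robust equilibrium whenever there is one, although deciding whether there is one takes exponentially many oracle calls. For arbitrary integer-valued $m_v$, a certificate of the form given by Edmonds' min-max theorem still exists, and can be found in quasi-polynomial time.

## 1. Introduction

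A *marginal system* on a set $V$ of size $n$ assigns to each $v\in V$ a real-valued function $m_v$ on the subsets of $V\setminus\{v\}$. Call it *decreasing* if

$$m_v(S)\ge m_v(T)\quad\text{whenever } S\subseteq T\subseteq V\setminus\{v\}.\tag{1}$$

A submodular function $f$ gives the decreasing system $m_v(S):=f(S+v)-f(S)$, where $S+v:=S\cup\{v\}$. Such a system also satisfies the equations $m_u(S)+m_v(S+u)=m_v(S)+m_u(S+v)$, which fail in most other examples. One example comes from jobs on a single machine, with processing times $\pi(v)\ge0$ and nondecreasing completion costs $g_v$, where $m_v(S):=-g_v(\pi(S+v))$. Another is a *two-action supermodular game*, where $m_v(S)$ is the loss to player $v$ from taking action 1 instead of action 0, if $S$ is the set of other players taking action 1.

For a total order $\prec$ on $V$, put

$$v_\prec:=\{u\mid u\prec v\}\quad\text{and}\quad b^\prec(v):=m_v(v_\prec).\tag{2}$$

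Schrijver [16] minimizes a submodular function by updating a convex combination of the vectors $b^\prec$. He points out that he does not need their background in the greedy method. His main subroutine rests on two facts only: the sign pattern of the change in $b^\prec$ when an element is moved forward, and the constancy of the coordinate sum of $b^\prec$. The first follows from (1), while the second amounts to the existence of $f$. We ask what can still be computed when there is no $f$.

A *lottery* is a probability distribution $\lambda$ on the total orders of $V$, and its *mean* is $x:=\sum\lambda_\prec b^\prec$. It is *self-sorting* if each order $\prec$ in its support satisfies

$$u\prec v\ \Longrightarrow\ x(u)\le x(v).\tag{3}$$

For the jobs, this says that no job is ever run before one of higher expected cost. Call $U\subseteq V$ *balanced* if there is a lottery (a *certificate*) such that

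$$U\text{ is an initial segment of each order in the support},\quad x\le0\text{ on }U,\quad x\ge0\text{ on }V\setminus U.\tag{4}$$

A self-sorting lottery is a certificate for $\{v\mid x(v)<0\}$. If the system comes from a submodular function, the balanced sets are its minimizers (Edmonds [1]), and the mean of a self-sorting lottery is its minimum-norm base (Fujishige [4]).

Our main result is:

(5) *For any decreasing system given by a value oracle, a self-sorting lottery can be found in strongly polynomial time, with $O(n^5)$ oracle calls and $O(n^6)$ arithmetic operations.*

This lets us minimize a function that we cannot evaluate. Call a set function $f$ on $V$ a *potential* for a decreasing system if $f$ has a unique minimizer $X$ and there are weights $w_v>0$ such that, for all $v$ and all $S\subseteq V\setminus\{v\}$,

$$\begin{aligned}f(S+v)-f(S)&\ge w_vm_v(S)&&\text{if }v\in X,\\ f(S+v)-f(S)&\le w_vm_v(S)&&\text{if }v\notin X.\end{aligned}\tag{6}$$

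Here $f$ need not be submodular, and neither $f$ nor $w$ is given. We show:

(7) *If a decreasing system has a potential, then its minimizer is the only balanced set. So it is found by (5).*

In game theory, $X$ is called a strict monotone potential maximizer, a variant of a notion of Morris and Ui [11]. It is tied to the robustness of equilibria to incomplete information, introduced by Kajii and Morris [8]. Building on Oyama and Takahashi [14], Morris, Oyama, and Takahashi [9] proved that an action profile of a two-action supermodular game is strictly robust if and only if it is a strict monotone potential maximizer. Hence *if such a game has a strictly robust equilibrium, it can be found in strongly polynomial time from a payoff oracle*.

The first polynomial-time method for submodular functions, of Grötschel, Lovász, and Schrijver [5], starts from linear optimization over the $b^\prec$. That is no longer available, and the hypothesis of (7) cannot be tested efficiently either:

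(8) *For decreasing systems, each of the following tasks takes $2^{\Omega(n)}$ oracle calls for a deterministic algorithm: minimizing a given linear function over the $b^\prec$; deciding whether $V$ is balanced; deciding whether the system lacks a potential. Each is NP-hard if the $m_v$ are explicitly given threshold functions.*

Finally, we drop (1) as well:

(9) *Any marginal system with integer values of absolute value at most $K$ has a balanced set. One can be found, with a certificate, in time $(n+\log K)^{O(\log n)}$.*

The two sign conditions in (4) are weak forms of the sequential obedience and reverse sequential obedience conditions of [10]. For decreasing systems, the existence of a balanced set is implicit in that line of work and in the theory of global games (Frankel, Morris, and Pauzner [3]). The descriptions in [10] and [14] are linear systems of exponential size, and we know of no earlier polynomial-time method, even a weakly polynomial one, for finding a balanced set or the set $X$.

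For submodular functions, combinatorial strongly polynomial algorithms begin with [16] and Iwata, Fleischer, and Fujishige [7]. The bounds in (5) equal those of Orlin [13], which Nagano [12] extended to the minimum-norm base. Cutting plane methods are faster in that special case: Ene and Nguyen [2] need only $O(n^2\log n)$ evaluations to find a minimizer. All these results assume that $f$ exists.

From [13] we take the labelled orders, the simultaneous exchanges, the gap argument, and the method of counting. The idea of using a triangular matrix comes from [16]. The new ingredient in (5) is a queue rule for elements of equal label, which makes the matrix of all simultaneous exchanges triangular. This replaces the constant coordinate sum.

## 2. Preliminaries

Up to the end of Section 6, the system is assumed to be decreasing.

A *labelled order* $A$ consists of a total order $\prec_A$ on $V$ and a function $d_A:V\to\mathbb Z_+$. Write $b^A:=b^{\prec_A}$. The *height* of $A$ is $h(A):=\sum_v d_A(v)$. We rank all labelled orders by increasing height, breaking ties lexicographically.

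Let $W\subseteq V$. We say that $A$ *fits* $W$ if $V\setminus W$ is an initial segment of $\prec_A$ and the labels on $W$ are nonincreasing along $\prec_A$. So the elements of $W$ with a given label are consecutive, and we view them as a queue.

If $A$ fits $W$ and $v\in W$, let

$$Q_A(v):=\{u\in W\mid u\prec_A v,\ d_A(u)=d_A(v)\}.$$

The *promotion* $A^v$ arises by moving $v$ forward past exactly the elements of $Q_A(v)$, and adding 1 to its label. Thus $v$ joins the next queue at its rear, and $A^v$ again fits $W$.

In a promotion, $v$ can only lose predecessors, each $u\in Q_A(v)$ gains one, and no other set of predecessors changes. So by (1),

$$\begin{aligned}b^{A^v}(u)&\ge b^A(u)&&\text{if }u=v,\\ b^{A^v}(u)&\le b^A(u)&&\text{if }u\in Q_A(v),\\ b^{A^v}(u)&=b^A(u)&&\text{otherwise.}\end{aligned}\tag{10}$$

We also use the algorithmic form of Carathéodory's theorem. A convex combination of $O(n)$ vectors in $\mathbb R^n$ can be rewritten as a convex combination of at most $n+1$ of them, in $O(n^3)$ operations. One finds a basis of the affine dependences by Gaussian elimination, and then removes one vector at a time, updating the basis by a pivot. We call this a *reduction*.

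## 3. A subroutine

Let $\mathcal A$ be a nonempty collection of $O(n)$ labelled orders, each fitting $W$. For $v\in V$, define

$$\ell(v):=\min\{d_A(v)\mid A\in\mathcal A\},\tag{11}$$

and let $p(v)$ be the first member of $\mathcal A$, in our ranking, attaining this minimum. For $v\in W$, put

$$q_v:=b^{p(v)^v}-b^{p(v)}.$$

Given these vectors, the subroutine does the following in $O(n^2)$ operations:

(12) For any nonempty $Z\subseteq W$, it finds $\delta\ge0$ and numbers $\mu_v\ge0$ $(v\in Z)$, with not all $\mu_v$ zero, such that $\Delta:=\sum_{v\in Z}\mu_vq_v$ satisfies $\Delta(u)=\delta$ for each $u\in Z$.

The signs in (10) alone would not give this, as the vectors $(1,-2)$ and $(-2,1)$ show. We need that promotions cannot harm each other cyclically.

For $u,v\in W$, write $u\lhd v$ if $(\ell(u),p(u))$ is lexicographically less than $(\ell(v),p(v))$, or if these pairs are equal and $u\prec_{p(v)}v$. This is a total order on $W$. We claim:

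$$\text{if }u\ne v\text{ and }q_v(u)\ne0,\text{ then }u\lhd v.\tag{13}$$

Indeed, let $A:=p(v)$. By (10), $u\in Q_A(v)$, and so $\ell(u)\le d_A(u)=\ell(v)$. If $\ell(u)=\ell(v)$, then $A$ attains the minimum (11) for $u$, so $p(u)$ is ranked no later than $A$. If moreover $p(u)=A$, then $u\lhd v$ because $u\prec_Av$. This shows (13).

Write $Z=\{v_1,\dots,v_k\}$ with $v_1\lhd\dots\lhd v_k$, and let $G_{ij}:=q_{v_j}(v_i)$. By (10) and (13), $G$ is upper triangular, with nonnegative entries on the diagonal and nonpositive entries above it. We must solve $G\mu=\delta\mathbf 1$.

If all diagonal entries are positive, take $\delta:=1$ and set

$$\mu_i:=\Big(\delta-\sum_{j>i}G_{ij}\mu_j\Big)\Big/G_{ii}\tag{14}$$

for $i=k,\dots,1$. These numbers are positive.

Otherwise, let $t$ be the least index with $G_{tt}=0$. Take $\delta:=0$, $\mu_t:=1$, and $\mu_j:=0$ for $j>t$. This satisfies equations $t,\dots,k$. Applying (14) for $i=t-1,\dots,1$ gives nonnegative numbers satisfying the other equations. This proves (12).

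## 4. Algorithm to find a self-sorting lottery

We keep a nonempty set $W\subseteq V$ and a collection $\mathcal A$ of at most $3n$ labelled orders, with positive weights $\lambda_A$ of sum 1. These determine

$$x:=\sum_{A\in\mathcal A}\lambda_Ab^A,\qquad \alpha:=\min_{v\in W}x(v),\qquad Z:=\{v\in W\mid x(v)=\alpha\}.$$

Each $A\in\mathcal A$ will satisfy:

$$\begin{aligned}&\text{(i) } A\text{ fits }W;\\ &\text{(ii) } d_A(v)\le\ell(v)+1\text{ for each }v\in V;\\ &\text{(iii) } d_A(v)=0\text{ for each }v\in W\setminus Z;\\ &\text{(iv) if }u\notin W\text{ and }u\prec_Av,\text{ then }x(u)\le x(v).\end{aligned}\tag{15}$$

We start with $W=V$ and one arbitrary order, with all labels 0. An iteration has three cases.

**Case 1:** *$Z=W$.* Then the lottery is self-sorting, and we stop. For let $u\prec_Av$. If $u\notin W$, apply (iv). If $u\in W$, then $v\in W$ by (i), and $x(u)=x(v)=\alpha$.

In the other cases, (iii) implies that $\ell$ takes the value 0 on $W$.

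**Case 2:** *$Z\ne W$, and some integer $c$ with $0<c<\max_{v\in W}\ell(v)$ is not a value of $\ell$ on $W$.* Let $Y:=\{v\in W\mid\ell(v)>c\}$, and reset $W:=W\setminus Y$.

To check (15), note that in each $A\in\mathcal A$ the labels on $Y$ exceed $c$, while by (ii) those on the new $W$ are at most $c$. So $Y$ precedes the new $W$, which gives (i). By (iii) we have $Y\subseteq Z$, which gives (iv). Each element of $Z\setminus Y$ belongs to the new $Z$, so (iii) is preserved. Condition (ii) is unaffected.

**Case 3:** *Neither of the above applies.* Then the values of $\ell$ on $W$ are consecutive integers starting at 0, and hence

$$\ell(v)\le n-1\quad\text{for each }v\in W.\tag{16}$$

Apply (12) to $Z$. For each $v\in Z$ we shift weight from $p(v)$ to $p(v)^v$ at rate $\mu_v$. The net rate at a labelled order $A$ is

$$r_A:=\sum_{v\in Z:\ p(v)^v=A}\mu_v\ -\sum_{v\in Z:\ p(v)=A}\mu_v .$$

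Taking $\lambda_A=0$ for $A\notin\mathcal A$, let $\tau\ge0$ be largest such that

$$\lambda+\tau r\ge0\qquad\text{and}\qquad x(u)+\tau\Delta(u)\ge\alpha+\tau\delta\ \text{ for each }u\in W\setminus Z.\tag{17}$$

This maximum is finite: among the orders $p(v)$ with $\mu_v>0$, one of least height receives no weight, and so has negative rate.

Reset $\lambda:=\lambda+\tau r$, and let $\mathcal A$ be its support. Then $x$ becomes $x+\tau\Delta$, and $|\mathcal A|\le4n$. If $|\mathcal A|>3n$, apply a reduction to the vectors $b^A$.

Again we check (15). Promotions preserve (i). Each new member of $\mathcal A$ is a promotion of an old one, so $\ell$ does not decrease. A label that is raised goes from $\ell(v)$ to $\ell(v)+1$, so (ii) is preserved. By (12) and (17), $\alpha$ becomes $\alpha+\tau\delta$ and no element leaves $Z$. Only elements of $Z$ are promoted, so (iii) is preserved. Finally, $x$ is unchanged outside $W$ by (10), the orders are unchanged on $V\setminus W$, and $\alpha$ does not decrease. This gives (iv).

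## 5. Running time of the algorithm

The count rests on the following:

$$\text{for each }v\in V,\ p(v)\text{ changes }O(n^3)\text{ times.}\tag{18}$$

Fix $v$, and let

$$\eta:=h(p(v)),\qquad\varphi:=\eta+(n+1)\ell(v),\qquad\mathcal B:=\{A\in\mathcal A\mid d_A(v)=\ell(v),\ h(A)=\eta\}.$$

So $p(v)$ is the first member of $\mathcal B$. Using primes for the objects in the next iteration, we show:

$$\varphi'\ge\varphi,\text{ and if }\varphi'=\varphi\text{ then }\mathcal B'\subseteq\mathcal B.\tag{19}$$

First let $\ell'(v)>\ell(v)$. By (15)(ii), the heights in $\mathcal A$ differ by at most $n$. As the least height does not decrease, $\eta'\ge\eta-n$. Hence $\varphi'>\varphi$.

Next let $\ell'(v)=\ell(v)$, and consider any $B\in\mathcal A'\setminus\mathcal A$ with $d_B(v)=\ell(v)$. It is a promotion of some $A\in\mathcal A$. Then $d_A(v)=\ell(v)$, and so $h(B)=h(A)+1>\eta$. Hence $\eta'\ge\eta$, and equality implies $\mathcal B'\subseteq\mathcal B$. This shows (19).

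By (16), no label exceeds $n$, so $0\le\varphi\le2n^2+n$. While $\varphi$ is constant, each change of $p(v)$ decreases $|\mathcal B|$, which is at most $3n$. This proves (18).

Case 2 occurs at most $n$ times. In Case 3, by the maximality of $\tau$, either some $p(v)$ leaves $\mathcal A$ or some element enters $Z$. The latter happens at most $n$ times, since an element leaves $Z$ only by leaving $W$. So by (18) there are $O(n^4)$ iterations.

We store $b^A$ for each $A\in\mathcal A$, and $b^{p(v)^v}$ for each $v\in W$. The promotion $p(v)^v$ and its vector are recomputed only when $p(v)$ or $W$ changes. This makes $O(n^4)$ recomputations, and hence $O(n^5)$ oracle calls.

Apart from reductions, an iteration takes $O(n^2)$ operations. (The labelled orders can be ranked, and equal ones identified, by radix sorting.) Just after a reduction, $\mathcal A$ and the stored promotions together comprise at most $2n+1$ labelled orders. So at least $n$ recomputations take place before the next reduction. Hence there are $O(n^3)$ reductions, and $O(n^6)$ operations in all.

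It remains to bound the sizes of the numbers when the oracle values are rational. Each change of the weights, by (17) or within a reduction, has the form

$$\lambda:=\lambda+g(\lambda)\,r,\tag{20}$$

where $g$ is a linear form. Namely, $g(\lambda)$ is either $-\lambda_A/r_A$ for some $A$, or $(x(u)-x(v))/(\delta-\Delta(u))$ for some $u\in W\setminus Z$ and $v\in Z$. The entries of $r$ and the coefficients of $g$ are obtained from linear systems of order $O(n)$ in the oracle values, not involving $\lambda$. So their sizes are polynomially bounded in $n$ and the size of the oracle values.

Each step (20) therefore multiplies a common denominator of the weights by an integer of polynomial size. The weights lie in $[0,1]$ and there are polynomially many steps, so all sizes remain polynomial. This proves (5).

## 6. Potentials

We first prove (7). Let $f$ be a potential, with minimizer $X$ and weights $w$. Let $U$ be balanced, and let $\prec$ be an order in the support of a certificate with mean $x$.

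Add the elements of $U\setminus X$ to $X$ one by one, in the order $\prec$. Since $U$ is an initial segment, $v$ is added to the set $v_\prec\cup X$. So by (6) and (1),

$$f(U\cup X)-f(X)\le\sum_{v\in U\setminus X}w_vm_v(v_\prec\cup X)\le\sum_{v\in U\setminus X}w_vb^\prec(v).\tag{21}$$

Averaging over the certificate gives $f(U\cup X)\le f(X)$, as $x\le0$ on $U$. Hence $U\subseteq X$.

Now add the elements of $X\setminus U$ to $U$ in the same way. This gives

$$f(X)-f(U)\ge\sum_{v\in X\setminus U}w_vm_v(v_\prec\cap X)\ge\sum_{v\in X\setminus U}w_vb^\prec(v).\tag{22}$$

The average of the last sum is nonnegative. So $f(U)\le f(X)$, and $U=X$. This shows (7).

To prove (8), let $V=N\cup\{0\}$. Let $w_v$ $(v\in N)$ be positive integers with sum $2C$, where $C$ is a positive integer, and let $w_0:=1$. Let $\mathcal E$ be any collection of subsets of $N$ of weight $C$ that is closed under taking complements in $N$. Define

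$$m_0(S):=\begin{cases}-1&\text{if }w(S)>C\text{ or }S\in\mathcal E,\\ 2C+1&\text{otherwise,}\end{cases}\qquad m_v(S):=\begin{cases}-1&\text{if }0\in S,\\ 1&\text{otherwise,}\end{cases}\tag{23}$$

for $v\in N$. This system is decreasing. The empty set is balanced, since putting 0 first or last, each with probability $\frac12$, gives $x(0)=C$ and $x=0$ on $N$.

Suppose that $\mathcal E$ contains a set $S$. Take orders of the forms $(S,0,N\setminus S)$ and $(N\setminus S,0,S)$, each with probability $\frac12$. Then $x(0)=-1$ and $x=0$ on $N$. So $V$ is balanced as well, and by (7) there is no potential. Moreover, $\min_\prec w^{\mathsf T}b^\prec<0$.

Suppose next that $\mathcal E=\emptyset$. Let $f(T)$ be the minimum of $\sum_{v\in T}w_vm_v(v_\prec)$ over all total orders $\prec$ of $T$. Then $f(\emptyset)=0$, and appending $v$ to an optimal order of $S$ shows that $f(S+v)-f(S)\le w_vm_v(S)$. If $\emptyset\ne T\subseteq N$, then $f(T)=w(T)>0$. If $0\in T$, an order with $0_\prec=S$ has sum at least

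$$w(S)+m_0(S)-w(N\setminus S)=m_0(S)+2(w(S)-C)\ge1.\tag{24}$$

So $f$ is a potential with minimizer $\emptyset$, and by (7) $V$ is not balanced. Moreover, $\min_\prec w^{\mathsf T}b^\prec=f(V)>0$.

Thus each task in (8) decides whether $\mathcal E$ is empty. Take all weights equal to 1, so that $n=2C+1$. An algorithm run with $\mathcal E=\emptyset$ must then evaluate $m_0$ on a member of each of the $\frac12\binom{2C}{C}$ complementary pairs of $C$-element sets. For general weights, let $\mathcal E$ consist of all subsets of $N$ of weight $C$. Then the $m_v$ are threshold functions, and deciding whether $\mathcal E\ne\emptyset$ is the NP-complete partition problem. This proves (8).

## 7. Arbitrary marginal systems

We now prove (9). Without (1), moving an element forward need not help it, so a different method is needed. We run the ellipsoid method on a system that has no solution and use the inequalities it collects, as Papadimitriou and Roughgarden [15] did for correlated equilibria.

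For $S\subseteq T\subseteq V$, consider the marginal system on $T\setminus S$ given by $R\mapsto m_v(S\cup R)$. Call the pair $(S,T)$ *positive* if this system has a lottery with mean $\ge0$, and *negative* if it has one with mean $\le0$. The pair $(S,S)$ is both.

Lotteries for $(S,U)$ and $(U,T)$ can be concatenated, by drawing an order from each and placing the second after the first. The means are then concatenated too. So if both pairs are positive, or both are negative, the same holds for $(S,T)$. Also, $U$ is balanced if and only if $(\emptyset,U)$ is negative and $(U,V)$ is positive. Hence it suffices to solve the following problem, which we do by recursion on $|T\setminus S|$:

(25) Given $S\subseteq T$, find $U$ with $S\subseteq U\subseteq T$, together with lotteries showing that $(S,U)$ is negative and $(U,T)$ is positive.

Whenever we obtain a lottery showing that a pair is positive or negative, we replace its weights by a basic solution of the linear system expressing this, using the same orders. It then has at most $n+1$ orders, and its weights have size bounded by a fixed polynomial in $n$ and $\log K$.

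For $S\ne T$, call it a *success* if we find a set $U$ between $S$ and $T$, with a lottery, such that

$$U\ne S\text{ and }(S,U)\text{ is negative},\qquad\text{or}\qquad U\ne T\text{ and }(U,T)\text{ is positive}.\tag{26}$$

We then reset $S:=U$ or $T:=U$, respectively. After at most $n$ successes we have $S=T$, and concatenation solves (25).

Let $W:=T\setminus S$. If $|W|=1$, one oracle call gives a success. So let $|W|\ge2$. Consider the following inequalities in $y,z\in\mathbb R^W$, where $x$ ranges over the means of lotteries for $(S,T)$:

$$y\ge\mathbf 1,\qquad x^{\mathsf T}y\le-1,\qquad z\ge\mathbf 1,\qquad x^{\mathsf T}z\ge1.\tag{27}$$

We claim:

(28) For any rational $y,z$, at most two recursive calls, each on at most $\lceil|W|/2\rceil$ elements, give either a success or an inequality in (27) violated by $y,z$. The size of this inequality is bounded by a fixed polynomial in $n$ and $\log K$.

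We can assume $y,z\ge\mathbf 1$. Let $R$ consist of $\lfloor|W|/2\rfloor$ elements with the largest ratios $y(v)/z(v)$. Choose $\rho>0$ such that $y-\rho z$ is nonnegative on $R$ and nonpositive on $W\setminus R$. Solve (25) for $(S,S\cup R)$ and for $(S\cup R,T)$.

If the first answer differs from $S$, or the second differs from $T$, we have a success. Otherwise $(S,S\cup R)$ is positive and $(S\cup R,T)$ is negative. Concatenating the two lotteries gives a mean $x$, of polynomial size, with $x\ge0$ on $R$ and $x\le0$ on $W\setminus R$. Therefore

$$x^{\mathsf T}y\ge\rho\,x^{\mathsf T}z,\tag{29}$$

and one of the two inequalities in (27) belonging to $x$ is violated. This shows (28).

We use Theorem (6.4.1) of [6]. It gives an algorithm that, from a strong separation oracle for a polyhedron defined by inequalities of size at most $\sigma$, finds a point of the polyhedron or concludes that it is empty. The time and the number of calls are polynomial in $\sigma$ and the dimension.

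Run this algorithm with (28) as its oracle, stopping at any success. Until then, the answers are those of a separation oracle for the empty polyhedron. So if there is no success, the algorithm concludes emptiness. The same run is valid for the polyhedron defined by the inequalities that were returned. Hence these polynomially many inequalities have no common solution. As none of them involves both $y$ and $z$, either those in $y$ or those in $z$ have no solution.

Suppose that those in $y$ have none, and let $x_1,\dots,x_k$ be the means occurring in them. Then no $y\ge0$ satisfies $x_i^{\mathsf T}y<0$ for all $i$, since perturbing and scaling it would give a solution. By the minimax theorem, some convex combination of the $x_i$ is nonnegative, and we can find it by linear programming. So $(S,T)$ is positive, which is a success with $U=S$. Similarly, if the inequalities in $z$ have no solution, then $(S,T)$ is negative, which is a success with $U=T$.

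Thus (25) reduces, in time polynomial in $n$ and $\log K$, to polynomially many instances on at most $\lceil|T\setminus S|/2\rceil$ elements. The recursion has depth $\lceil\log_2n\rceil$. This proves (9).

**Note.** We do not know whether a balanced set of an arbitrary marginal system can be found in polynomial time.
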